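\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[hidelinks]{hyperref}
\DontPrintSemicolon
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}

\DeclareMathOperator{\dist}{d}
\DeclareMathOperator{\hop}{hop}
\DeclareMathOperator{\lev}{level}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Ex}{\mathbb{E}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\GG}{\mathcal{G}}

\title{Low Diameter Decompositions and Tree Embeddings\\
in Graph Streams: The Optimal Trade-off}
\author{Claude}
\date{Autonomous unpublished manuscript}

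\begin{document}
\maketitle

\begin{abstract}
Every $n$-vertex graph has random low diameter decompositions and random tree
embeddings that lose only a factor of $O(\log n)$ on each edge. Known
semi-streaming algorithms attain this bound in polylogarithmically many passes,
by repeatedly computing approximate shortest paths. One can instead store a
spanner in a single pass and embed it, but then the stretch of the spanner
multiplies the loss of the embedding.

We determine when this product can be avoided. For insertion-only streams,
polynomially bounded integer edge lengths, and $1\le k\le \log n/\log\log n$,
the best loss achievable with $p$ passes and $\tO(n^{1+1/k})$ bits of memory is
\[
  \Theta\big((1+k/p)\log n\big),
\]
both for decompositions and for tree embeddings. In the semi-streaming model,
the optimal one-pass loss is thus $\Theta(\log^2 n/\log\log n)$, and
$\Theta(\log n/\log\log n)$ passes are necessary and sufficient for loss
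$O(\log n)$. The lower bound holds for unweighted graphs and weak diameter. The
upper bound holds for strong diameter, for hierarchically well-separated trees
and, given a recent offline result, for spanning trees. It takes polynomial time
for weak diameter and for well-separated trees; in the other cases we do not
bound the local running time.

The upper bound rests on a sampling theorem: an $\ell_1$ metric that does not
stretch the edges of a certain spanner and of a random sample has an exponential
tail of stretch on the whole graph. The lower bound shows that the hardness of
approximating distances and the logarithmic loss on expanders multiply.
\end{abstract}

%==============================================================================
\section{Introduction}
%==============================================================================
Let $G=(V,E,\ell)$ be a connected graph with $n$ vertices, $m$ edges, and
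polynomially bounded positive integer edge lengths. We write $\dist_G$ for its
shortest path metric. This paper is about two ways of simplifying $G$ at random.

A \emph{decomposition} with parameter $r$ is a random partition of $V$ into
clusters of diameter at most $r$. The diameter is \emph{weak} if it is measured
in $G$, and \emph{strong} if it is measured in the subgraph induced by the
cluster. A \emph{tree embedding} is a random tree $T$ on a superset of $V$ that
\emph{dominates} $G$, i.e., $\dist_T(u,v)\ge\dist_G(u,v)$ for all $u,v\in V$.
The \emph{loss} of an edge $e=\{u,v\}$ is, respectively,
\[
  \lambda(e)=\frac{r}{\ell_e}\cdot\Pr[u\text{ and }v\text{ lie in different
  clusters}]
  \qquad\text{and}\qquad
  \lambda(e)=\frac{\Ex[\dist_T(u,v)]}{\ell_e}\,.
\]
The loss of an algorithm is the maximum of $\lambda(e)$ over all inputs and
edges. Summing along shortest paths extends a bound on the loss to all pairs of
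vertices. With unrestricted access to $G$, the optimal loss is $\Theta(\log n)$
for both tasks~\cite{Bar96,FRT04}.

In the streaming model, an algorithm sees the edges one at a time, makes $p$
passes over them, and has too little memory to store them all. Becker, Emek, and
Lenzen~\cite{BEL20} initiated the study of both tasks in the
\emph{semi-streaming} case of $\tO(n)$ bits. They reduced them to approximate
single source shortest paths (SSSP), and obtained loss $O(\log n)$ for
decompositions and $O(\log^2 n)$ for trees in polylogarithmically many passes.
Kyng, Probst Gutenberg, and Rieder~\cite{KPR25} improved the loss for trees to
$O(\log n)$. Both reductions call an SSSP routine many times with relative error
$O(1/\log n)$. With the algorithm of~\cite{AHS25}, the bound for a single such
call is already about $\log^3 n$ passes.

There is a much cheaper approach. A spanner with stretch $O(k)$ and
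$\tO(n^{1+1/k})$ edges can be built in one pass~\cite{FKMSZ08,Elk11}, and
solving the task on the spanner gives loss $O(k\log n)$. As pointed out
in~\cite{BEL20}, going through a sparse spanner means paying twice, once for the
spanner and once for the embedding. This is an objection to a method, however,
and leaves the complexity of the problem open. A tree embedding only estimates
distances within a factor of $O(\log n)$, and such estimates are available after
one semi-streaming pass. Hence the known lower bounds for distances do not rule
out that a single pass gives loss $O(\log n)$.

%------------------------------------------------------------------------------
\subsection{Our Contribution}
%------------------------------------------------------------------------------
We determine the optimal loss up to a constant factor, for every number of
passes. Throughout, streams are insertion-only and $n$ is sufficiently large.

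\begin{theorem}\label{thm:main}
Let $1\le k\le\log n/\log\log n$ and $p\ge1$ be integers. The following holds
for decompositions and for tree embeddings.
\begin{enumerate}
\item There is a $p$-pass algorithm with $\tO(n^{1+1/k})$ bits of memory and
loss $O((1+k/p)\log n)$. Its clusters have strong diameter at most $r$. Its tree
can be required to be either a hierarchically well-separated tree (HST) or a
spanning tree of $G$.\footnote{The offline construction is used as a black box.
For spanning trees we use the $O(\log n)$ bound from a recent preprint of
Hajiaghayi~\cite{Haj26}. Using~\cite{AN19} in its place costs a factor of
$\log\log n$. No other case depends on~\cite{Haj26}.}
\item Every $p$-pass algorithm with $n^{1+1/k}$ bits of memory has loss
$\Omega((1+k/p)\log n)$, in the case of decompositions for a suitable $r$. This
holds on unweighted graphs, for weak diameter, for arbitrary dominating trees,
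and even if the diameter bound or domination may fail with probability $1/10$.
\end{enumerate}
\end{theorem}

The theorem concerns passes and memory. For weak diameter and for HSTs the
algorithm also runs in expected polynomial time, while for the other variants we
make no claim on the time (see Section~\ref{sec:implementation}). Since
$n^{1/k}\ge\log n$, a polylogarithmic factor in the memory changes $k$ by a
constant factor only, so the two parts match. The choice
$k=\Theta(\log n/\log\log n)$ settles the semi-streaming model.

\begin{corollary}
The optimal loss of $p$-pass semi-streaming algorithms for either task is
\[
  \Theta\Big(\log n+\frac{\log^2 n}{p\log\log n}\Big).
\]
In particular, embedding a spanner is optimal in one pass, and loss $O(\log n)$
takes $\Theta(\log n/\log\log n)$ passes.
\end{corollary}

\paragraph{The Distribution of the Loss.}
We prove a finer statement, which also determines how many edges must suffer a
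given loss.

\begin{theorem}\label{thm:profile}
There are constants $C,c>0$ such that the following holds for all integers
$1\le p\le k\le\log n/\log\log n$ and all variants of the tasks in the
respective part of Theorem~\ref{thm:main}.
\begin{enumerate}
\item There is a $p$-pass algorithm with $\tO(n^{1+1/k})$ bits of memory such
that, for every input and every $t\ge1$, at most $n^{-pt/k}\,m$ edges have loss
above $Ct\log n$.
\item For every $p$-pass algorithm with $n^{1+1/k}$ bits of memory and every
$1\le t\le k/p$, there is an unweighted input on which at least $n^{-pt/k}\,m$
edges have loss at least $ct\log n$.
\end{enumerate}
\end{theorem}

By the first part, the \emph{average} loss over the edges is $O(\log n)$ after
one semi-streaming pass. Offline, the average and the worst-edge versions of
these problems are equivalent by the minimax theorem. In one pass, they differ
by a factor of $\Theta(\log n/\log\log n)$.

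\paragraph{Sampling for $\ell_1$ Metrics.}
Our algorithm does not run SSSP on the stream. In each pass it stores a sparse
subgraph and solves the task on it offline. Edges that this solution treats
badly are sampled with higher probability in later passes. This scheme goes back
to Clarkson~\cite{Cla95}, and Assadi, Hoppenworth, and Sundaresan~\cite{AHS25}
combined it with a spanner to approximate SSSP in $O(k^2)$ passes.

Two further ideas give the optimal trade-off. First, separation probabilities
and expected tree distances are $\ell_1$ metrics, and an $\ell_1$ metric has an
approximate description with $O(\log n)$ bits per point and scale. A sample of
near-linear size thus controls all such metrics at once. Second, in a suitable
spanner every edge either has stretch $O(i)$ or lies close to a fixed set of
$n^{1-i/k}$ vertices. Describing the metric on this smaller set takes fewer
bits, so large violations are exponentially rarer than small ones. As a result,
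the violations that an edge suffers over $p$ passes add up to $O(p+k)$.

\paragraph{Multiplying Two Obstructions.}
The lower bound reverses the direction of the reduction in~\cite{BEL20}: good
decompositions yield good distance estimates. Replace each edge of an expander
by a gadget with two terminals. If most gadgets have length $\Omega(k)$, then a
decomposition with a suitable $r=\Theta(k\log n)$ must separate the terminals of
a constant fraction of all gadgets. We use gadgets that occasionally contain a
path of length $2p+1$, which cannot be detected in $p$ passes. The algorithm
therefore separates these terminals as well, and some edge of the hidden path is
cut with probability $\Omega(1/p)$. The gap between $2p+1$ and $\Omega(k)$ is
the one established in~\cite{AHS25} for a single pair of vertices. We need it
for many gadgets at once, and give a short direct proof.

%------------------------------------------------------------------------------
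\subsection{Structure of this Paper}
%------------------------------------------------------------------------------
Section~\ref{sec:prelim} fixes the model and collects known tools. The sampling
theorem is proved in Section~\ref{sec:sampling}. It is applied in
Section~\ref{sec:upper}, which proves the first parts of
Theorems~\ref{thm:main} and~\ref{thm:profile}. Their second parts are proved in
Section~\ref{sec:lower}. Section~\ref{sec:implementation} deals with the local
computations of the algorithm, and Section~\ref{sec:related} discusses related
work.

%==============================================================================
\section{Preliminaries}\label{sec:prelim}
%==============================================================================
Graphs are simple and undirected, $[M]=\{1,\dots,M\}$, logarithms are binary,
and $\tO(\cdot)$ hides factors polylogarithmic in $n$. The parameter $r$ is a
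polynomially bounded positive integer. We always assume that
$k\le\log n/\log\log n$, which implies
\begin{equation}\label{eq:range}
  k<\log n\le n^{1/k}.
\end{equation}

\paragraph{The Streaming Model.}
The set $V$ is known in advance. Each pass presents every edge once, with its
length, in an order that an adversary fixes beforehand. The output is a function
of the final memory content and the random bits. Our upper bounds count all
memory, including scratch space. Our lower bounds count only the memory that is
kept from one edge to the next. They grant the algorithm free access to a random
string and unlimited computation.

\paragraph{$\ell_1$ Metrics.}
For $S\subseteq V$, let $\delta_S(u,v)$ be $1$ if exactly one of $u$ and $v$
lies in $S$, and $0$ otherwise. An \emph{$\ell_1$ metric} on $V$ is a
combination $\rho=\sum_S c_S\delta_S$ with $c_S\ge0$; distinct vertices may be
at distance zero. Examples are the restriction of a tree metric to $V$, the
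indicator of being separated by a partition, and expectations of these. For an
edge $e=\{u,v\}$ we write $\rho(e)=\rho(u,v)$. The next two lemmas are standard,
and the second is the sketching idea of Kushilevitz, Ostrovsky, and
Rabani~\cite{KOR00}.

\begin{lemma}\label{lem:cut}
For every $\ell_1$ metric $\rho$ and every $\tau>0$, there is a random map
$\chi\colon V\to\{0,1\}$ with
$\Pr[\chi(u)\ne\chi(v)]=\frac12\big(1-e^{-\rho(u,v)/\tau}\big)$ for all
$u,v\in V$.
\end{lemma}
\begin{proof}
Draw independent Poisson variables $N_S$ with means $c_S/(2\tau)$ and let
$\chi(v)=\sum_{S\ni v}N_S \bmod 2$. Then $\chi(u)\ne\chi(v)$ if and only if
$\sum_S\delta_S(u,v)N_S$ is odd. This sum is Poisson with mean
$\nu=\rho(u,v)/(2\tau)$, so it is odd with probability $(1-e^{-2\nu})/2$.
\end{proof}

\begin{lemma}\label{lem:sketch}
Let $b=\lceil324\ln n\rceil$ and $A\subseteq V$. There is a family $\FF_A$ of at
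most $2^{b|A|}$ symmetric subsets of $A\times A$ with the following property.
For every $\ell_1$ metric $\rho$ and every $\tau>0$, some $F\in\FF_A$ contains
all pairs with $\rho>2\tau$ and no pair with $\rho\le\tau$.
\end{lemma}
\begin{proof}
Each labeling $A\to\{0,1\}^b$ defines a member of $\FF_A$, namely the set of
pairs whose labels differ in more than $3b/8$ positions. Given $\rho$ and
$\tau$, form labels from $b$ independent copies of the map in
Lemma~\ref{lem:cut}. In each position, two labels differ with probability less
than $\frac38-\frac1{18}$ if $\rho\le\tau$, and more than $\frac38+\frac1{18}$
if $\rho>2\tau$. By Hoeffding's inequality, a given pair is misclassified with
probability at most $e^{-2b/324}\le n^{-2}$. So some labeling misclassifies no
pair.
\end{proof}

\paragraph{Offline Constructions.}
An HST is a rooted tree with leaf set $V$ in which the edge lengths halve from
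each level to the next. We use the following results as black boxes.

\begin{theorem}\label{thm:offline}
There is $\lambda_0=O(\log n)$ such that every connected $n$-vertex graph $H$
with polynomially bounded positive integer lengths admits each of the following,
with loss at most $\lambda_0$ on every edge of $H$:
\begin{enumerate}
\item for every $r$, a random partition into clusters of strong diameter at most
$r$~\cite{Bar96};
\item a random dominating HST with $O(\log n)$ levels whose edge lengths are
polynomially bounded powers of two~\cite{FRT04};
\item a random spanning tree~\cite[Theorem~1.1]{Haj26}.
\end{enumerate}
\end{theorem}

\paragraph{Expanders.}
For every sufficiently large even $N$, there is a $3$-regular graph $X$ on $N$
vertices in which $\Omega(|S|)$ edges leave each set $S$ of at most $N/2$
vertices~\cite{Bol88}. Hence there is a constant $\gamma>0$ such that every
$\chi\colon V(X)\to\{0,1\}$ satisfies
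\begin{equation}\label{eq:expander}
  \Pr_{\{u,v\}\in E(X)}[\chi(u)\ne\chi(v)]\;\ge\;
  \gamma\cdot\Pr_{u,v\in V(X)}[\chi(u)\ne\chi(v)],
\end{equation}
where both choices are uniform.

%==============================================================================
\section{Sampling for \texorpdfstring{$\ell_1$}{l1} Metrics}\label{sec:sampling}
%==============================================================================
We want a sparse set of edges such that any $\ell_1$ metric that does not
stretch them behaves well on most other edges, too.

\begin{definition}
An $\ell_1$ metric $\rho$ \emph{respects} a set $Q\subseteq E$ if
$\rho(e)\le\ell_e$ for all $e\in Q$. The \emph{violation} $\kappa_\rho(e)$ of an
edge $e\in E$ is the smallest integer $i\ge0$ with $\rho(e)\le(24i+4)\ell_e$.
\end{definition}

Let $D=\lceil n^{1/k}\rceil$. Split $E$ into $J=O(\log n)$ length classes
$E_j=\{e: 2^j\le\ell_e<2^{j+1}\}$, $0\le j<J$, and let $s=2bnDJ$, with $b$ as in
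Lemma~\ref{lem:sketch}. The goal of this section is the following theorem.

\begin{theorem}\label{thm:sampling}
There is a deterministic one-pass routine that stores a set $K\subseteq E$ of at
most $(k+1)nDJ$ edges such that:
\begin{enumerate}
\item The graph $(V,K)$ is connected. If $\rho$ respects $K$, then
$\rho(e)\le(4k+2)\ell_e$, and hence $\kappa_\rho(e)\le k$, for all $e\in E$.
\item Let $\mu$ be any distribution on $E$, and let $Q$ consist of $s$
independent samples from $\mu$. With probability at least $1-n^{-3}$, every
$\ell_1$ metric $\rho$ that respects $K\cup Q$ satisfies
\[
  \mu\{e:\kappa_\rho(e)\ge i\}\le D^{-i}\qquad\text{for all integers }i\ge0 .
\]
\end{enumerate}
\end{theorem}

The routine is Algorithm~\ref{alg:spanner}, a greedy counterpart of the
clustering of Baswana and Sen~\cite{BS07}. It keeps a set $K_j\subseteq E_j$ for
each class. We denote by $\hop_j$ the unweighted distance in $(V,K_j)$ and by
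$B_j(v,i)$ the set of vertices within $i$ hops of $v$. Let $\lev_j(v)$ be the
largest $i$ such that $|B_j(v,i')|\ge D^{i'}$ for all $0\le i'\le i$. Levels lie
in $\{0,\dots,k\}$, because $D^{k+1}>n$.

\begin{algorithm}[ht]
\caption{\texttt{spanner}$(G,k)$}\label{alg:spanner}
\Input{one pass over the edges of $G$}
\Output{edge set $K$}
$K_j:=\emptyset$ for all $j$\;
\For{each arriving edge $e=\{u,v\}$, where $e\in E_j$}{
  $i_e:=\min\{\lev_j(u),\lev_j(v)\}$\;
  \lIf{$\hop_j(u,v)>2i_e+1$}{add $e$ to $K_j$}
}
\Return $K:=\bigcup_j K_j$
\end{algorithm}

\paragraph{Analysis.}
We first bound the size of $K$ and then describe its structure.

\begin{lemma}\label{lem:size}
Each set $K_j$ has at most $(k+1)nD$ edges.
\end{lemma}
\begin{proof}
Suppose that $e=\{u,v\}$ is added, and name its endpoints so that
$i:=i_e=\lev_j(u)$. Charge $e$ to the pair $(u,i)$. Just before the insertion,
$|B_j(u,i+1)|<D^{i+1}$ and $|B_j(v,i)|\ge D^i$. These two balls are disjoint, as
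$\hop_j(u,v)>2i+1$. Afterwards, the first ball contains the second. So each
charge to $(u,i)$ enlarges $B_j(u,i+1)$ by at least $D^i$ vertices, and occurs
only while this ball has fewer than $D^{i+1}$ vertices. Balls never shrink,
hence $(u,i)$ is charged at most $D$ times.
\end{proof}

\begin{lemma}\label{lem:nets}
After the pass, every $\{u,v\}\in E_j$ satisfies $\hop_j(u,v)\le2k+1$. Moreover,
for every $i\ge0$ there is a set $A_{j,i}$ of at most $n/D^i$ vertices such
that, for every $\{u,v\}\in E_j$, either $\hop_j(u,v)\le2i-1$ or both $u$ and
$v$ are within $2i$ hops of $A_{j,i}$.
\end{lemma}
\begin{proof}
Once $e=\{u,v\}$ has been processed, $\hop_j(u,v)\le2i_e+1\le2k+1$. Let $Y$ be
the set of vertices $v$ with $|B_j(v,i)|\ge D^i$ at the end of the pass. Let
$A_{j,i}$ be a maximal subset of $Y$ whose balls of radius $i$ are pairwise
disjoint. Then $|A_{j,i}|\le n/D^i$, and by maximality each vertex of $Y$ is
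within $2i$ hops of $A_{j,i}$. If $i_e\ge i$, both endpoints of $e$ lie in $Y$.
Otherwise, $\hop_j(u,v)\le2i_e+1\le2i-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sampling}]
The size bound is Lemma~\ref{lem:size}. If $\rho$ respects $K$, the triangle
inequality gives
\begin{equation}\label{eq:hops}
  \rho(u,v)\le2^{j+1}\hop_j(u,v)\qquad\text{for all }u,v\in V\text{ and all }j.
\end{equation}
Together with Lemma~\ref{lem:nets} and the connectivity of $G$, this proves the
first property. For the second, it suffices to show that
$\mu\{\kappa_\rho>i\}\le D^{-(i+1)}$ for $0\le i<k$.

Fix such an $i$ and a class $j$, and let $A=A_{j,i}$ and $\eta=D^{-(i+1)}/J$.
For each vertex $v$ within $2i$ hops of $A$, fix a vertex $a(v)\in A$ with
$\hop_j(v,a(v))\le2i$. Let $E'$ be the set of edges of $E_j$ for which $a$ is
defined at both endpoints. For $F\in\FF_A$, put
\[
  E'(F)=\big\{\{u,v\}\in E' : (a(u),a(v))\in F\big\}.
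\]
None of these sets depends on $Q$. We claim that $Q$ is likely to meet every set
$E'(F)$ with $\mu(E'(F))>\eta$. If $A=\emptyset$, there is no such set.
Otherwise, $\eta s=2bn/D^i\ge2b|A|$, so the probability of missing one of them
is at most $2^{b|A|}e^{-\eta s}\le e^{-b}$. By a union bound over the $kJ$
choices of $i$ and $j$, with probability at least $1-n^{-3}$ no such set is
missed. Assume that this event occurs.

Now let $\rho$ be any $\ell_1$ metric that respects $K\cup Q$. Let $F$ be the
set that Lemma~\ref{lem:sketch} provides for $\rho$ and $\tau=(4i+1)2^{j+1}$.
By~\eqref{eq:hops},
\begin{equation}\label{eq:snap}
  |\rho(u,v)-\rho(a(u),a(v))|\le4i\cdot2^{j+1}
  \qquad\text{for all }\{u,v\}\in E'.
\end{equation}
An edge $\{u,v\}\in E'\cap Q$ has $\rho(u,v)\le2^{j+1}$, hence
$\rho(a(u),a(v))\le\tau$, and does not belong to $E'(F)$. Thus $Q$ misses
$E'(F)$, and therefore $\mu(E'(F))\le\eta$.

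On the other hand, let $e=\{u,v\}\in E_j$ have $\kappa_\rho(e)>i$. Then
$\rho(e)>(24i+4)\ell_e\ge(12i+2)2^{j+1}$. By~\eqref{eq:hops},
$\hop_j(u,v)>2i-1$, so $e\in E'$ by Lemma~\ref{lem:nets}. By~\eqref{eq:snap},
$\rho(a(u),a(v))>(8i+2)2^{j+1}=2\tau$, so $e\in E'(F)$. We conclude that
$\mu\{e\in E_j:\kappa_\rho(e)>i\}\le\eta$. Summing over the $J$ classes
completes the proof.
\end{proof}

%==============================================================================
\section{Decompositions and Trees in \texorpdfstring{$p$}{p} Passes}
\label{sec:upper}
%==============================================================================
We now prove the upper bounds. Let $p\le k$. For each connected spanning
subgraph $H$ of $G$, fix a distribution for the task at hand as in
Theorem~\ref{thm:offline}. For decompositions and for trees, respectively,
define
\[
  \rho_H(u,v)=\frac{r}{\lambda_0}\cdot\Pr[u\text{ and }v\text{ are separated}]
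  \qquad\text{and}\qquad
  \rho_H(u,v)=\frac{\Ex[\dist_T(u,v)]}{\lambda_0}\,,
\]
where the randomness is that of the distribution for $H$. In either case,
$\rho_H$ is an $\ell_1$ metric that respects the edges of $H$. Its value on an
edge of $G$ can be evaluated from $H$ alone, whether or not the edge lies in
$H$.

\paragraph{Algorithm.}
Algorithm~\ref{alg:main} stores one subgraph $H_q$ per pass. It multiplies the
weight of an edge by $D$ for each unit of violation. The weights are not stored,
but recomputed from $H_1,\dots,H_{q-1}$ whenever an edge arrives. A sample from
$\mu_q$ is drawn by reservoir sampling: an arriving edge replaces the current
one with probability equal to its share of the weight seen so far. We run $s$
independent reservoirs.

\begin{algorithm}[ht]
\caption{\texttt{stream\_embed}$(G,k,p)$}\label{alg:main}
\Input{$p$ passes over the edges of $G$}
\Output{a partition of $V$ or a tree}
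during the first pass, compute $K:=\texttt{spanner}(G,k)$\;
\For{$q=1,\dots,p$}{
  let $w_q(e):=D^{\kappa_1(e)+\dots+\kappa_{q-1}(e)}$, and let $\mu_q$ be
  proportional to $w_q$\;
  during pass $q$, draw $s$ independent samples from $\mu_q$, forming the set
  $Q_q$\;
  $H_q:=(V,K\cup Q_q)$, and let $\kappa_q$ denote $\kappa_\rho$ for
  $\rho=\rho_{H_q}$\;
}
pick $q\in[p]$ uniformly at random\;
\Return a sample from the offline distribution for $H_q$
\end{algorithm}

The output is always valid, because $H_q$ is a connected spanning subgraph of
$G$. Indeed, strong diameters in $G$ are at most those in $H_q$, a tree that
dominates $H_q$ dominates $G$, and a spanning tree of $H_q$ is one of $G$.

\paragraph{The Loss Bound.}
The loss of an edge $e$ is $\lambda_0\,\sigma(e)$, where
\[
  \sigma(e)=\Ex\Big[\frac1p\sum_{q=1}^p\frac{\rho_{H_q}(e)}{\ell_e}\Big]
\]
and the expectation is over the samples. The next lemma uses nothing about
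$\rho_H$ except that it is an $\ell_1$ metric respecting the edges of $H$.

\begin{lemma}\label{lem:potential}
For every $t\ge1$, at most $n^{-pt/k}\,m$ edges satisfy $\sigma(e)>29+24t$.
\end{lemma}
\begin{proof}
Let $\GG$ be the event that, for every $q$, the second property in
Theorem~\ref{thm:sampling} holds for $\mu_q$ and $Q_q$. The set $K$ is
deterministic and $\mu_q$ is determined before pass $q$, so
$\Pr[\GG]\ge1-pn^{-3}$. Let $\Phi_q=\sum_{e\in E}w_q(e)$ for $1\le q\le p+1$,
where $w_{p+1}$ is defined by the same formula as the other weights. We have
$\Phi_1=m$. If $\GG$ occurs, then by~\eqref{eq:range}
\[
  \frac{\Phi_{q+1}}{\Phi_q}=\sum_{i=0}^kD^i\cdot\mu_q\{\kappa_q=i\}\le k+1\le D,
\]
and hence $\Phi_{p+1}\le mD^p$. Put
$\bar\kappa(e)=\Ex\big[\sum_q\kappa_q(e)\mid\GG\big]$. Jensen's inequality gives
\[
  \sum_{e\in E}D^{\bar\kappa(e)}\le\Ex[\Phi_{p+1}\mid\GG]\le mD^p .
\]
Thus at most $mD^{-pt}\le n^{-pt/k}m$ edges have $\bar\kappa(e)>p(1+t)$. For any
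other edge, we use $\rho_{H_q}(e)/\ell_e\le24\kappa_q(e)+4$ if $\GG$ occurs, and
$\rho_{H_q}(e)/\ell_e\le4k+2$ otherwise. This yields
\[
  \sigma(e)\le24(1+t)+4+pn^{-3}(4k+2)\le29+24t.\qedhere
\]
\end{proof}

\paragraph{The Memory Bound.}
The algorithm keeps at most $(k+1)nDJ+ps=O(k\,n^{1+1/k}\log^2n)$ edges. Each
weight is an integer of $O(pk\log D)=O(\log^2n)$ bits.
Section~\ref{sec:implementation} shows that $\rho_{H_q}$ can be evaluated, and
the output sampled, in $\tO(n^{1+1/k})$ bits as well.

Since $\lambda_0=O(\log n)$, Lemma~\ref{lem:potential} proves the first part of
Theorem~\ref{thm:profile}. For $t=2k/p$ there are at most $n^{-2}m<1$
exceptional edges, which gives the first part of Theorem~\ref{thm:main} for
$p\le k$. If $p>k$, we use only $k$ of the passes.

%==============================================================================
\section{The Lower Bound}\label{sec:lower}
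%==============================================================================
In this section all graphs are unweighted, and we write $L=\log n$ and
$h=\lfloor L/10\rfloor$. We treat both tasks at once by passing to a weaker one.

\begin{definition}
An \emph{$r$-separator} is a randomized streaming algorithm that, on every
connected $n$-vertex graph $G$, outputs a map $\chi\colon V\to\{0,1\}$ such that
$\Pr[\chi(u)\ne\chi(v)]\ge1/4$ whenever $\dist_G(u,v)>r$. It \emph{cuts} an edge
if the endpoints receive different values.
\end{definition}

\begin{observation}\label{obs:separator}
Consider an algorithm for decompositions with parameter $r$, or for tree
embeddings, whose output satisfies the weak diameter bound, or dominates $G$,
with probability at least $9/10$. Then there is an $r$-separator with the same
passes and memory that cuts each edge $e$ with probability at most
$\lambda(e)/r$.
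\end{observation}
\begin{proof}
Given a partition, assign an independent uniform bit to each cluster. Given a
tree $T$, apply Lemma~\ref{lem:cut} to $\dist_T$ with $\tau=r$. In both cases,
vertices at distance more than $r$ receive different values with probability at
least $\frac9{10}\cdot\frac12(1-e^{-1})>\frac14$. The bound for edges is
immediate for partitions, and follows from $1-e^{-x}\le x$ for trees. The map
$\chi$ is a function of the final memory content and the random string.
\end{proof}

The same argument applies to any random $\ell_1$ metric that dominates
$\dist_G$, so the lower bound extends to embeddings into $\ell_1$. The main
result of this section is as follows.

\begin{theorem}\label{thm:separator}
Let $p,k,g$ be integers with $1\le p\le k\le L/\log L$ and $1\le g\le k/48$, and
let $r=gh$. Every $p$-pass $r$-separator with $S\le n^{1+1/k}$ bits of memory
has an input on which at least $n^{-36g/k}\,m$ edges are cut with probability
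$\Omega(1/p)$ each.
\end{theorem}

For its proof, we fix the parameters
\[
  W=\lceil n^{24g/k}\rceil,\qquad
  R=\lceil n^{1/k}L^9\rceil,\qquad
  M=WR,\qquad
  N=2\Big\lfloor\frac{n}{WL^4}\Big\rfloor .
\]
Note that $W\le2\sqrt n$, $M\le n$, and $N\ge n/(WL^4)\ge\sqrt n/(2L^4)$.

%------------------------------------------------------------------------------
\subsection{The Gadget}
%------------------------------------------------------------------------------
We encode pointer chasing in a sparse graph, and then merge its vertices at
random to make it too dense to be stored.

Draw independent uniformly random functions $f_1,\dots,f_p\colon[M]\to[M]$.
Also draw $f_{p+1}\colon[M]\to\{0,1\}$, with independent values that equal $1$
with probability $1/24$. Let $z_0=1$ and $z_i=f_i(z_{i-1})$ for $i\in[p]$. The
\emph{answer} is the bit $\beta=f_{p+1}(z_p)$, and $\Pr[\beta=1]=1/24$.

Define a graph $\Gamma$ as follows. It has a vertex $(x,i,z)$ for each
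\emph{side} $x\in\{0,1\}$, \emph{layer} $i\in[p]$, and $z\in[M]$. It also has
two \emph{terminals} $(0,0,1)$ and $(1,0,1)$, which form layer $0$. For
$i\in[p]$, an edge of \emph{type $i$} joins each vertex $(x,i-1,z)$ to
$(x,i,f_i(z))$. An edge of type $p+1$ joins $(0,p,z)$ to $(1,p,z)$ whenever
$f_{p+1}(z)=1$.

If $\beta=1$, the terminals are joined by a path of length $2p+1$. If $\beta=0$,
they are disconnected. To see this, say that a vertex has \emph{root} $z$ if
following the functions from it leads to index $z$ in layer $p$. All edges
preserve the root, and the side changes only at a root $z$ with $f_{p+1}(z)=1$.
Both terminals have root $z_p$.

Now give each non-terminal vertex of $\Gamma$ an independent uniform
\emph{label} in $[W]$. The \emph{gadget} has the two terminals and a vertex for
each triple of a side, a layer in $[p]$, and a label. Its edges are the images
of the edges of $\Gamma$, without duplicates. Edges of different types join
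different pairs of vertices, and the edges of type $i$ depend only on $f_i$ and
the labels. If $\beta=1$, the terminals are still joined by a path of length
$2p+1$. Call the gadget \emph{short} if its terminals are at distance at most
$g$.

\begin{lemma}\label{lem:short}
The gadget is short with probability at most $1/12$.
\end{lemma}
\begin{proof}
Let $\Lambda=\lceil L\rceil$. The probability that some element has at least
$\Lambda$ preimages under one of $f_1,\dots,f_p$ is at most $pM/\Lambda!=o(1)$.
So, except with probability $1/24+o(1)$, we have $\beta=0$ and all degrees in
$\Gamma$ are at most $\Lambda$. Fix such a graph $\Gamma$. It suffices to show
that the labels make the gadget short with probability $o(1)$.

Take a simple path of length $a\le g$ between the terminals of the gadget, and
lift each of its edges to an edge of $\Gamma$. At an inner vertex of the path,
the two lifted edges end at vertices of $\Gamma$ with the same side, layer, and
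label. If these two vertices differ, we call them a \emph{jump}. There is at
least one jump, since the terminals are disconnected in $\Gamma$. Different
jumps share no vertex, since the path is simple.

We count the sequences of edges of this form, ignoring labels. Fix $a$ and the
positions of the $y\ge1$ jumps. The sequence consists of $y+1$ walks in
$\Gamma$. The first starts at one terminal and the last ends at the other. Each
of the remaining $y-1$ walks has at most $M$ possible starting vertices, since
its side and layer are determined by the preceding walk. Tracing the last walk
backwards, we get at most $\Lambda^aM^{y-1}$ sequences. For each of them, the
labels agree at all jumps with probability $W^{-y}$, and
$M^{y-1}W^{-y}\le R^a/W$. There are at most $2^a$ choices for the positions.
By~\eqref{eq:range}, $2\Lambda R\le8L^{10}n^{1/k}\le n^{12/k}$. So the gadget is
short with probability at most
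\[
  \sum_{a\le g}\frac{(2\Lambda R)^a}{W}
  \le\frac{2n^{12g/k}}{n^{24g/k}}\le\frac{2}{L^{12}}=o(1).\qedhere
\]
\end{proof}

%------------------------------------------------------------------------------
\subsection{The Input Distribution}
%------------------------------------------------------------------------------
Let $X$ be an expander on $N$ vertices that satisfies~\eqref{eq:expander}, and
let $N'=3N/2$ be its number of edges. Replace each edge $j=\{u_j,v_j\}$ of $X$
by an independent gadget with terminals $u_j$ and $v_j$. We denote its
functions, pointers, and answer by $f^j_i$, $z^j_i$, and $\beta_j$.

To make the graph connected, add a \emph{hub} and join each existing vertex to
it by a separate path of length $r+1$. As $p\le L$ and $r+1\le L^2$, the number
of vertices is now $(N+2pWN')(r+1)+1\le8n/L+1\le n$. Attach leaves to the hub
until there are exactly $n$ vertices, and call the result $G$. There are $n-1$
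edges outside the gadgets, so
\begin{equation}\label{eq:edges}
  \frac m{N'}\le(2p+1)M+\frac n{N'}\le7Wn^{1/k}L^{10}\le14\,n^{(24g+11)/k}.
\end{equation}

Each pass consists of \emph{blocks} $p+1,p,\dots,1$, in this order. Block $i$
lists the edges of type $i$ of all gadgets in lexicographic order. Block $p+1$
also contains the edges outside the gadgets.

Fix a separator as in Theorem~\ref{thm:separator}, and let $\chi$ be its output.
Let $j^*$ be a uniformly random edge of $X$, independent of everything else, and
let $\mathcal{C}$ be the event that $\chi(u_{j^*})\ne\chi(v_{j^*})$.

\begin{lemma}\label{lem:many}
$\Pr[\mathcal{C}]\ge\gamma/5$, where the probability is over $G$, $j^*$, and the
random string.
\end{lemma}
\begin{proof}
A simple path of length at most $r$ between two vertices of $X$ uses no path to
the hub. It therefore traverses the gadgets along a simple path of $X$, and at
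most $r/g=h$ of these gadgets are not short. The gadgets are independent. By
Lemma~\ref{lem:short}, a fixed path of $X$ with $a$ edges has at least $a-h$
short gadgets with probability at most $2^a\cdot12^{-(a-h)}$. At most $3^a$
paths with $a$ edges start at a given vertex of $X$. Hence the expected number
of vertices of $X$ within distance $r$ of this vertex in $G$ is at most
\[
  \sum_{a\ge0}6^a\cdot12^{h-a}=2\cdot12^h\le2n^{0.36}=o(N).
\]
So two uniformly random vertices of $X$ are at distance more than $r$ with
probability $1-o(1)$. They receive different values under $\chi$ with
probability at least $(1-o(1))/4\ge1/5$. The claim follows by taking
expectations in~\eqref{eq:expander}.
\end{proof}

%------------------------------------------------------------------------------
\subsection{Hiding the Answers}
%------------------------------------------------------------------------------
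We show that the algorithm learns almost nothing about the answer of a random
gadget. The argument follows the pointers one pass at a time, in the manner of
Nisan and Wigderson~\cite{NW93}. Distances between distributions are total
variation distances.

Fix the labels of all gadgets and the random string. Let $\Pi$ be the sequence
of the memory contents at the ends of all blocks of all passes. We call its
entries \emph{messages}. It has $p(p+1)S$ bits and determines $\chi$.

\begin{lemma}\label{lem:hide}
The distribution of $(\Pi,j^*,\beta_{j^*})$ is within $\sqrt{2/L}$ of that of
$(\Pi,j^*,\beta')$, where $\beta'$ is an independent bit with
$\Pr[\beta'=1]=1/24$.
\end{lemma}
\begin{proof}
Let $\mathcal{I}=E(X)\times[M]$. For $i\in[p+1]$, define a vector $F_i$ indexed
by $\mathcal{I}$ through $F_i(j,z)=f_i^j(z)$. Its coordinates are independent
and have a common distribution $\nu_i$, which is uniform on $[M]$ for $i\le p$.
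A message of block $i$ is a function of the earlier messages and $F_i$. Hence,
the event that a prefix of $\Pi$ takes a given value is an intersection of
events that each depend on a single $F_i$. In particular, $F_1,\dots,F_{p+1}$
remain independent when conditioned on a prefix of $\Pi$.

For $i\in[p]$, let $\Pi_i$ consist of all messages before that of block $i$ in
pass $i$, and let $\Pi_{p+1}=\Pi$. Because of the order of the blocks, $\Pi_1$
contains no message of block $1$, and the part of $\Pi_{i+1}$ that follows
$\Pi_i$ contains no message of block $i+1$. Let $Z_i=(j^*,z_i^{j^*})$, let $U$
be an independent uniform element of $\mathcal{I}$, and put
$\theta=\sqrt{p(p+1)S/|\mathcal{I}|}$. We prove by induction that, for
$i\in[p]$,
\begin{equation}\label{eq:induction}
  (\Pi_i,Z_i)\text{ is within }(i-1)\theta\text{ of }(\Pi_i,U).
\end{equation}
For $i=1$, the variable $Z_1$ is uniform and depends only on $j^*$ and $F_1$,
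which are independent of $\Pi_1$.

Assume that \eqref{eq:induction} holds for some $i\in[p]$. For
$\omega\in\mathcal{I}$, let $\delta(\pi,\omega)$ be the distance between
$\nu_{i+1}$ and the distribution of $F_{i+1}(\omega)$ given $\Pi_i=\pi$. We
apply the inequalities of Pinsker and Jensen, followed by the superadditivity of
mutual information for independent coordinates:
\[
  \Ex[\delta(\Pi_i,U)]
  \le\Big(\frac1{|\mathcal{I}|}\sum_{\omega}I(F_{i+1}(\omega);\Pi_i)\Big)^{1/2}
  \le\Big(\frac{I(F_{i+1};\Pi_i)}{|\mathcal{I}|}\Big)^{1/2}\le\theta .
\]
Since $0\le\delta\le1$, \eqref{eq:induction} implies that
$\Ex[\delta(\Pi_i,Z_i)]\le i\theta$.

Let $Y$ consist of $j^*$ and all of the vectors except $F_{i+1}$. Given $\Pi_i$,
it is independent of $F_{i+1}$. Moreover, $Z_i$ and $\Pi_{i+1}$ are functions of
$(\Pi_i,Y)$. Thus, given $\Pi_i$ and $Y$, the distribution of $F_{i+1}(Z_i)$ is
at distance $\delta(\Pi_i,Z_i)$ from $\nu_{i+1}$. It follows that
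\[
  \big(\Pi_{i+1},\,j^*,\,F_{i+1}(Z_i)\big)\text{ is within }i\theta\text{ of }
  \big(\Pi_{i+1},\,j^*,\,\xi\big),
\]
where $\xi$ is an independent sample from $\nu_{i+1}$. If $i<p$, this
is~\eqref{eq:induction} for $i+1$, because $j^*$ is uniform and independent of
$\Pi_{i+1}$. If $i=p$, it is the statement of the lemma with the bound
$p\theta$. Finally, $|\mathcal{I}|=N'WR\ge n^{1+1/k}L^5$ and $p(p+1)\le2L^2$, so
$p\theta\le L\sqrt{2/L^3}=\sqrt{2/L}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:separator}]
For fixed labels and a fixed random string, the event $\mathcal{C}$ is
determined by $(\Pi,j^*)$. Applying Lemma~\ref{lem:hide}, averaging, and using
Lemma~\ref{lem:many}, we obtain
\[
  \Pr[\mathcal{C}\text{ and }\beta_{j^*}=1]
  \ge\frac{\Pr[\mathcal{C}]}{24}-\sqrt{2/L}\ge\frac{\gamma}{240}\,.
\]
Fix all functions and labels, and thereby the input stream, so that this
probability is still at least $\gamma/240$. Then at least $\gamma N'/480$
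gadgets $j$ satisfy both $\beta_j=1$ and
$\Pr[\chi(u_j)\ne\chi(v_j)]\ge\gamma/480$, where the probability is now over the
random string only. Each of them contains a path of length $2p+1$ between its
terminals, so one of its edges is cut with probability at least
$\gamma/(480(2p+1))$. The gadgets are edge-disjoint. By~\eqref{eq:edges}
and~\eqref{eq:range}, these edges make up a fraction of at least
$n^{-(24g+12)/k}\ge n^{-36g/k}$ of all edges.
\end{proof}

%------------------------------------------------------------------------------
\subsection{Bounding the Loss}
%------------------------------------------------------------------------------
It remains to deduce the second parts of Theorems~\ref{thm:main}
and~\ref{thm:profile}. Suppose first that $48\le t\le k/p$. Put
$g=\lfloor pt/48\rfloor$, so that $1\le g\le k/48$ and $g\ge pt/96$. By
Observation~\ref{obs:separator} and Theorem~\ref{thm:separator}, on some input
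at least $n^{-36g/k}m\ge n^{-pt/k}m$ edges have loss
$\Omega(gh/p)=\Omega(t\log n)$.

For $t<48$ we use the classical offline argument~\cite{LLR95,Bar96}. Let $G$ be
a $3$-regular expander, with one leaf attached if $n$ is odd, and let $r=h$.
Balls of radius $r$ have $O(3^h)=o(n)$ vertices. By~\eqref{eq:expander}, any
$r$-separator cuts a random edge of the expander with probability at least
$\gamma/5$. So a constant fraction of the edges is cut with constant
probability, and these edges have loss $\Omega(\log n)$. As $n^{-pt/k}\le1/L$,
this completes the proof of Theorem~\ref{thm:profile}.

Theorem~\ref{thm:main} follows for $p\le k$ by taking $t=k/p$. For $p>k$ it
follows from the offline argument, which does not restrict passes or memory.

%==============================================================================
\section{Implementing the Local Computations}\label{sec:implementation}
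%==============================================================================
Algorithm~\ref{alg:spanner} needs only breadth-first searches in the stored
edges, and the reservoirs need only coins with rational biases. What remains is
to evaluate $\rho_H$ and to sample the output, using memory nearly linear in the
size of $H$.

\paragraph{Scratch Space for All Variants.}
The offline distribution may be too large to write down. Following Charikar et
al.~\cite{CCGGP98}, we replace it by a list that can be regenerated on demand.

\begin{lemma}
For each task in Theorem~\ref{thm:offline}, there is a deterministic procedure
that, given $H$, enumerates $\poly(n)$ solutions using $\tO(|E(H)|)$ bits, such
that the uniform distribution on them has loss at most $4\lambda_0$ on every
edge of $H$.
\end{lemma}
\begin{proof}
A solution $o$ has a description of $\tO(n)$ bits, and its validity can be
checked within the memory bound. Let $x_o(e)$ be the loss of $e$ when $o$ is
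output with certainty. All these values are bounded by an integer $P=\poly(n)$.
Start with $y_e=0$ for all $e\in E(H)$, and repeat the following step
$Z=P\lceil2\log n\rceil$ times. Find, by exhaustive search, the first solution
$o$ that minimizes $\sum_e2^{\lfloor y_e/P\rfloor}x_o(e)$. List it, and add
$x_o(e)$ to each $y_e$.

Let $\Psi=\sum_e2^{y_e/P}$. By Theorem~\ref{thm:offline} and averaging, the
minimum above is at most $\lambda_0\Psi$. Since $2^z\le1+z$ for $z\in[0,1]$, a
step increases $\Psi$ by at most $2\lambda_0\Psi/P$. In the end, therefore,
$y_e/P\le2\log n+3\lambda_0Z/P$, and so $y_e/Z\le1+3\lambda_0\le4\lambda_0$.
Each $y_e$ and each weight has $O(\log^2n)$ bits, and the sums that are compared
have $\tO(|E(H)|)$ bits.
\end{proof}

We use this distribution in Section~\ref{sec:upper}, with $4\lambda_0$ in place
of $\lambda_0$. Evaluating $\rho_H(u,v)$ or drawing the output then amounts to
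one run of the procedure.

\paragraph{Polynomial Time for Weak Diameter and HSTs.}
In these two cases there is an explicit formula. The partition of Calinescu,
Karloff, and Rabani~\cite{CKR05} at scale $\Delta$ draws a uniform radius
$\xi\in[\Delta/4,\Delta/2]$ and a random order on $V$. Each vertex joins the
first vertex within distance $\xi$ of it. Writing $B_H$ for balls in $H$, the
vertices $u$ and $v$ are separated with probability
\[
  P_\Delta(u,v)=\Ex_\xi\Big[1-
  \frac{|B_H(u,\xi)\cap B_H(v,\xi)|}{|B_H(u,\xi)\cup B_H(v,\xi)|}\Big].
\]
This is an $\ell_1$ metric, and two runs of Dijkstra's algorithm on $H$
determine it exactly. By~\cite{CKR05,FRT04}, both $rP_r(u,v)$ and
$\sum_j2^jP_{2^j}(u,v)$ are $O(\log n)\cdot\dist_H(u,v)$, where $j$ ranges over
the $O(\log n)$ relevant scales. Up to a constant factor, the sum bounds the
expected distance in the HST obtained by successively refining these partitions.
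We may hence take $\rho_H$ to be the respective expression divided by a suitable
$\lambda_0=O(\log n)$. Lemma~\ref{lem:potential} applies unchanged, and the
whole algorithm runs in expected polynomial time within the memory bound.

%==============================================================================
\section{Related Work}\label{sec:related}
%==============================================================================
\paragraph{Low Diameter Decompositions.}
These were introduced by Awerbuch~\cite{Awe85}, and their probabilistic form by
Bartal~\cite{Bar96}. Miller, Peng, and Xu~\cite{MPX13} computed them with one
exact SSSP call. The blurry ball growing technique of Becker, Emek, and
Lenzen~\cite{BEL20} made approximate calls sufficient. Later work along this
line gave deterministic algorithms~\cite{REGH22} and strong diameter with
optimal loss~\cite{DGHSW24}. These reductions apply to parallel and distributed
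models as well. Our algorithm is specific to settings in which a sparse subgraph
can be gathered in one place.

\paragraph{Tree Embeddings and Spanning Trees.}
The optimal offline bound for HSTs is due to Fakcharoenphol, Rao, and
Talwar~\cite{FRT04}. Kyng et al.~\cite{KPR25} attained it with approximate SSSP
calls, which is the best previous streaming result that we know of. Spanners
were used to speed up tree embeddings, at the price of multiplying the stretch,
by Ghaffari and Lenzen~\cite{GL14} and by Friedrichs and Lenzen~\cite{FL18}. For
spanning trees, Alon, Karp, Peleg, and West~\cite{AKPW95} conjectured the bound
$O(\log n)$. Abraham and Neiman~\cite{AN19} proved $O(\log n\log\log n)$, and
Hajiaghayi~\cite{Haj26} recently removed the remaining factor.

\paragraph{Distances in Streams.}
Feigenbaum et al.~\cite{FKMSZ08} showed that the best one-pass semi-streaming
approximation of distances is $\Theta(\log n/\log\log n)$. Becker, Forster,
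Karrenbauer, and Lenzen~\cite{BFKL21} obtained $(1+\varepsilon)$-approximate
SSSP in polylogarithmically many passes. The work closest to ours in technique
is that of Assadi, Hoppenworth, and Sundaresan~\cite{AHS25}. Their SSSP
algorithm, which builds on~\cite{Ass24}, takes $O(k^2/\varepsilon)$ passes. It
samples edges by importance and uses a spanner to cap the size of each
violation. Theorem~\ref{thm:sampling} strengthens the cap to an exponential
tail, and extends the guarantee from distances to a source to all $\ell_1$
metrics.

Their lower bound overlays many pointer chasing instances, as did Guruswami and
Onak~\cite{GO16}, and the merging of vertices in our gadget serves the same
purpose. In our notation, their bound says that approximating a distance loses a
factor of $\Omega(k/p)$. Applied directly to tree embeddings, this is weaker
than the offline bound of $\Omega(\log n)$. Theorem~\ref{thm:main} shows that
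the truth is the product of the two, whenever $p\le k$.

\end{document}
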